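\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,float,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}
\title{Optimal preconditioning of nonlinear couplings\\
in primal-dual methods for minimax problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Primal-dual preconditioners use an off-diagonal matrix to absorb the coupling between the two variables. We ask how much of a nonlinear coupling one matrix can absorb. Suppose only that the coupling is $\ell$-smooth in each variable separately. On a region of radius $R$ in dimension $d$, the best matrix leaves a remainder whose gradient has Lipschitz constant at most $\ell(8+\log(\sqrt d R/\rho))$ at distances above $\rho$, however strong the coupling is. The leading constant is sharp, and no convexity is needed. For convex-concave problems, this gives preconditioned primal-dual methods whose rates do not involve the cross Lipschitz constant $L_{xy}$. We also show that the logarithm is a property of the problem. In high dimension, strongly-convex-strongly-concave problems with $L_{xy}\ge\sqrt{L_{xx}L_{yy}}$ have complexity
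\[
\Theta\Big(\frac{\min\{L_{xy},\sqrt{L_{xx}L_{yy}}\,\log d\}}{\sqrt{\mu_x\mu_y}}\,\log\frac1\varepsilon\Big),
\]
counted in rounds of polynomially many gradient queries.
\end{abstract}

\section{Introduction}
This paper concerns the saddle-point problem
\begin{equation}\label{prob}
\min_{x\in\R^n}\max_{y\in\R^m}\ \Phi(x,y):=f(x)+\phi(x,y)-g(y),
\end{equation}
where $f$ and $g$ are proper, closed and convex, and $\phi$ is continuously differentiable. We write $d=n+m$. The partial gradients of $\phi$ are assumed Lipschitz in their own variables, with constants $L_{xx}$ and $L_{yy}$. Their Lipschitz constant $L_{xy}$ in the opposite variable may be very large or infinite.

In the bilinear case $\phi(x,y)=\langle Kx,y\rangle$, the primal-dual method of \cite{CP} is a proximal point algorithm whose preconditioner has $K$ in its off-diagonal blocks \cite{HY}. Its stepsizes are limited by $L_{xy}=\|K\|$. Diagonal preconditioning \cite{PC} avoids estimating this norm, and a dual metric containing $KK^T$ removes the limit on the stepsizes \cite{LXY}. These methods start from the matrix that defines the coupling.

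A nonlinear coupling comes with no such matrix. Building on warped resolvents \cite{BC,Gis}, Zhang, Wang and Zhang \cite{ZWZ} proposed for \eqref{prob} the nonlinear and asymmetric preconditioner
\begin{equation}\label{source}
M=\begin{bmatrix}N_1&0\\Q&N_2\end{bmatrix}
-\begin{bmatrix}\nabla_x\phi\\-\nabla_y\phi\end{bmatrix}.
\end{equation}
The block $Q$ is there to account for the coupling, but they specify it only for bilinear problems. In general, their bound on the strong monotonicity of $M$ is $\min\{\mu_1,\mu_2\}-L-\|Q\|/2$, where $\mu_i$ is the modulus of $N_i$ and $L\ge L_{xy}$. In that bound every nonzero $Q$ is a loss.

The constant $L_{xy}$ also governs the known complexity bounds. Let $\phi$ be $\mu_x$-strongly convex and $\mu_y$-strongly concave, and let $L_{xy}\ge\sqrt{L_{xx}L_{yy}}$. Following \cite{LJJ,WL}, the method of \cite{KG} uses $O(L_{xy}(\mu_x\mu_y)^{-1/2}\log(1/\varepsilon))$ gradients after rescaling, which is optimal for sequential first-order methods \cite{ZHZ}. Recent bounds for general couplings \cite{New,NDPDG} are also stated in terms of cross constants. However, the hard instance of \cite{ZHZ} is quadratic, so it says nothing against a method that holds a good matrix. This leads to our question: \emph{how much of a nonlinear coupling can the best matrix $Q$ absorb, and what does the rest cost?}

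We show that it absorbs everything except a logarithm. Smoothness in each variable separately forces $\phi$ to be nearly bilinear. This is an infinitesimal relative of John's theorem that maps of small strain are nearly rigid \cite{John}, for which the loss in the dimension has order $\log d$ \cite{Mat,Kal}. It is also classical that, in fixed dimension, a function with bounded Laplacian has a locally log-Lipschitz gradient. We need an estimate that is uniform in the dimension, the scale and the size of the coupling, and we prove it directly with its best leading constant.

\medskip
\textbf{Contributions.} Put $\ell=\sqrt{L_{xx}L_{yy}}$.
\begin{itemize}
\item We determine the best coupling matrix to leading order. The mean of the mixed Hessian leaves a remainder of size $\ell\log(\sqrt dR/\rho)$, and in the worst case no matrix does better (Theorems \ref{th:rigid} and \ref{th:sharp}).
\item We choose $N_1,N_2,Q$ in \eqref{source} so that, when $f=0$ and $\phi$ is strongly convex-concave, the corrected primal-dual method has a linear rate that does not involve $L_{xy}$ (Theorem \ref{th:lin}). A second preconditioner handles general convex-concave problems (Theorem \ref{th:sub}).
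\item We find the number of rounds of gradient queries needed in high dimension, up to an absolute constant (Theorems \ref{th:up} and \ref{th:low}). It grows with $L_{xy}$ until $L_{xy}$ reaches $\ell\log d$, and then stops growing. The lower bound holds for randomized methods with derivatives of every order.
\end{itemize}

\textbf{Organization.} Section 2 fixes the notation. Section 3 constructs the preconditioners and Section 4 states the methods. Rates and the lower bound are in Section 5. Section 6 relates the methods to earlier ones, and Section 7 concludes. The proofs are in the Appendices.

\section{Preliminaries}
\subsection{The operators}
Norms are Euclidean or spectral unless marked, $\|u\|_G^2=\langle Gu,u\rangle$, and $\log$ is the natural logarithm. For $u=(x,y)$ and $K\in\R^{m\times n}$, let
\[
Au=\begin{bmatrix}\partial f(x)\\\partial g(y)\end{bmatrix},\qquad
Bu=\begin{bmatrix}\nabla_x\phi(u)\\-\nabla_y\phi(u)\end{bmatrix},\qquad
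S_Ku=\begin{bmatrix}K^Ty\\-Kx\end{bmatrix}.
\]
Put $P=A+B$ and $E_K=B-S_K$. Thus $E_K$ is the saddle gradient of the remainder $\phi(x,y)-\langle Kx,y\rangle$. When $\phi$ is convex-concave, the zeros $u^*$ of $P$ are the saddle points of \eqref{prob}. Given a center $u_c=(x_c,y_c)$, we write
\[
\U_R=\{(x,y):\|x-x_c\|\le R,\ \|y-y_c\|\le R\}.
\]

\subsection{The normalization of (\ref{prob})}
The substitution $(x,y)\mapsto(tx,y/t)$ with $t^4=L_{yy}/L_{xx}$ turns both $L_{xx}$ and $L_{yy}$ into $\ell=\sqrt{L_{xx}L_{yy}}>0$. We work in these variables.

\begin{assumption}\label{as:smooth}
The function $\phi$ is continuously differentiable on $\R^d$, and the maps $\nabla_x\phi(\cdot,y)$ and $\nabla_y\phi(x,\cdot)$ are $\ell$-Lipschitz for all $x$ and $y$.
\end{assumption}

\begin{assumption}\label{as:sc}
The function $\phi$ is $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$, with $\mu_x,\mu_y>0$.
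\end{assumption}

We let $L_{xy}\in[0,\infty]$ be a common Lipschitz constant of $\nabla_x\phi(x,\cdot)$ and $\nabla_y\phi(\cdot,y)$. Under Assumption \ref{as:sc}, put
\[
\mu=\min\{\mu_x,\mu_y\},\qquad \kappa=\ell/\mu,\qquad
\|u\|_*^2=\mu_x\|x\|^2+\mu_y\|y\|^2 .
\]
The substitution preserves $L_{xy}$, $\mu_x\mu_y$ and $\|\cdot\|_*$. In the original variables, $\kappa=\max\{L_{xx}/\mu_x,L_{yy}/\mu_y\}$.

\section{The proposed preconditioner $M$}
\subsection{The coupling matrix}
Let $\zeta$ be uniform on $\U_R-u_c$, and let $\bar\phi(u)=\Ex\,\phi(u+\zeta)$. The function $\bar\phi$ has continuous mixed second derivatives. Define $\bar K$ by
\begin{equation}\label{Kbar}
\langle\bar Ka,b\rangle=\partial_a\partial_b\bar\phi(u_c),\qquad a\in\R^n,\ b\in\R^m,
\end{equation}
where $\partial_a$ acts on $x$ and $\partial_b$ on $y$. For smooth $\phi$, this is the mean of the mixed Hessian over $\U_R$.

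\begin{theorem}\label{th:rigid}
Let $\phi\in C^1(\R^d)$ satisfy the two Lipschitz bounds of Assumption \ref{as:smooth} on $\U_{2R}$. Then, for all distinct $u,v\in\U_R$,
\begin{equation}\label{rigid}
\|E_{\bar K}u-E_{\bar K}v\|\le\ell\,\|u-v\|\Big(8+\log\frac{\sqrt d\,R}{\|u-v\|}\Big).
\end{equation}
\end{theorem}

Neither the coefficient of the logarithm nor the power of $d$ can be lowered by another choice of the matrix.

\begin{theorem}\label{th:sharp}
For each $\eta\in(0,1)$ there is $n_\eta$ with the following property. Let $n=m\ge n_\eta$ and $0<\rho\le R/4$. There is $\phi\in C^1(\R^d)$ that satisfies the bounds of Assumption \ref{as:smooth} with constant $\ell$ on $\U_{2R}$, and with constant $2\ell$ on $\R^d$, such that
\[
\inf_{K}\ \max_{u,v\in\U_R,\ \|u-v\|=\rho}\|E_Ku-E_Kv\|\ \ge\ (1-\eta)\,\ell\rho\log\frac{\sqrt d\,R}{\rho}.
\]
\end{theorem}

Our methods use \eqref{rigid} in the following form.

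\begin{definition}
A matrix $K$ is $(\Lambda,\rho)$-admissible if
\begin{equation}\label{adm}
\|E_Ku-E_Kv\|\le\Lambda\max\{\|u-v\|,\rho\}\qquad\text{for all }u,v\in\U_R.
\end{equation}
\end{definition}

The right side of \eqref{rigid} increases with $\|u-v\|$ up to the diameter of $\U_R$. Hence, for $0<\rho\le R$, the matrix $\bar K$ is admissible with
\begin{equation}\label{Lam}
\Lambda=\ell\big(8+\log(\sqrt dR/\rho)\big).
\end{equation}
If $L_{xy}$ is finite, then $K=0$ is admissible with $\Lambda=\ell+L_{xy}$.

\subsection{The sampled matrix}
One batch of gradients gives an admissible matrix. The size of the batch does not depend on the coupling.

\begin{lemma}\label{lem:sample}
Suppose that Assumption \ref{as:smooth} holds. Let $p\in(0,1)$ and $s=R/d$. For $w=(x,y)$, let $Z(w)$ be the matrix with columns
\[
Z(w)e_i=\frac{\nabla_y\phi(x+se_i,y)-\nabla_y\phi(x-se_i,y)}{2s},\qquad i=1,\dots,n.
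\]
Let $\hat K$ be the average of $Z$ over $\lceil n/p\rceil$ independent uniform points of $\U_R$. With probability at least $1-p$, the matrix $\hat K$ is $(\Lambda,\rho)$-admissible for every $\rho\in(0,R]$, with $\Lambda=\ell(15+\log(d^2R/\rho))$.
\end{lemma}

\subsection{The two preconditioners}
Let $K$ be $(\Lambda,\rho)$-admissible and put $\tau=1/(2\Lambda)$. We consider
\begin{equation}\label{M1}
M=\begin{bmatrix}\frac2\tau I&0\\-2K&\frac1\tau I+\tau KK^T\end{bmatrix}-B
\end{equation}
and
\begin{equation}\label{M2}
M=\begin{bmatrix}\frac1\tau I&K^T\\-K&\frac1\tau I\end{bmatrix}-B.
\end{equation}
The first has the form \eqref{source} with $Q=-2K$. Both can be written as
\begin{equation}\label{MG}
M=\tau^{-1}G-E_K
\end{equation}
with a symmetric matrix $G\succeq I$. For \eqref{M1} we have $\|u\|_G^2=\|u\|^2+\|x-\tau K^Ty\|^2$, and for \eqref{M2} we have $G=I$. The operator $M+P=\tau^{-1}G+S_K+A$ is maximally and strongly monotone. So the warped resolvent $(M+P)^{-1}M$ is single-valued and defined everywhere.

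With \eqref{M1}, the point $r=(\tilde x,\tilde y)=(M+P)^{-1}Mu$ is computed one block at a time:
\begin{equation}\label{explicit}
\left\{\begin{aligned}
\tilde x&=(\tfrac2\tau I+\partial f)^{-1}\big(\tfrac2\tau x-\nabla_x\phi(u)\big),\\
\tilde y&=(N_2+\partial g)^{-1}\big(N_2y+\nabla_y\phi(u)+2K(\tilde x-x)\big),
\end{aligned}\right.
\end{equation}
where $N_2=\tau^{-1}I+\tau KK^T$. With \eqref{M2}, it solves a regularized bilinear saddle-point problem. In both cases $\phi$ enters only through $\nabla\phi(u)$.

\section{Nonlinear preconditioned primal-dual method}
\subsection{The correction step}
The vector $v=Mu-Mr$ belongs to $Pr$. If $P$ is monotone, the halfspace $\{z:\langle v,z-r\rangle\le0\}$ therefore contains all solutions. This is the halfspace of \cite{BC,Gis}. The one in \cite{ZWZ} is derived from cocoercivity of $B$, which we do not assume. Algorithm \ref{alg1} moves toward the halfspace in the metric $G$, with a fixed stepsize as in \cite{Tseng,Gis}. Each iteration evaluates two gradients of $\phi$.

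\begin{algorithm}[H]
\caption{Primal-dual method with a coupling matrix}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE $u_0\in\U_R$ and the preconditioner \eqref{M1} or \eqref{M2}
\FOR{$k=0,1,\dots$}
\STATE $r_k=(M+P)^{-1}Mu_k$ and $v_k=Mu_k-Mr_k$
\STATE $u_{k+1}=u_k-\tau G^{-1}v_k$
\STATE with \eqref{M2} only, replace $u_{k+1}$ by its projection onto $\U_R$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:step}
If $K$ is $(\Lambda,\rho)$-admissible and $u_k,r_k,w\in\U_R$, then
\[
\frac1\Lambda\langle v_k,r_k-w\rangle\le\|u_k-w\|_G^2-\|u_{k+1}-w\|_G^2-\frac34\|u_k-r_k\|_G^2+\frac{\rho^2}4 .
\]
\end{lemma}

\subsection{The accelerated method}
When $\mu_x\ne\mu_y$, we run Algorithm \ref{alg1} inside an accelerated proximal point loop. The loop is a variant of the catalyst schemes in \cite{LJJ,LL}. As in \cite{LL}, it uses both the average and the last point of each inner run. By exchanging the players if necessary, we may assume $\mu_x\le\mu_y$.

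\begin{algorithm}[H]
\caption{One epoch of the accelerated method}\label{alg2}
\begin{algorithmic}[1]
\REQUIRE a center $u_c$, a bound $D\ge\|u_c-u^*\|_*$, and $p\in(0,1)$
\STATE set $R=D/\sqrt{\mu_x}$ and $\rho=R/(100d\kappa)$, and write $\U_R=X\times Y$
\STATE add the indicator functions of $X$ and $Y$ to $f$ and $g$
\STATE take $(K,\Lambda)$ from Lemma \ref{lem:sample}, or $(0,\ell+L_{xy})$ if this gives a smaller $\Lambda$
\STATE set $T=\lceil24\Lambda/\mu_y\rceil$, $J=\lceil12\sqrt{\mu_y/\mu_x}\rceil$, $\nu=\Lambda/T$, $\hat u_0=u_c$, $z_0=x_c$
\FOR{$j=1,\dots,J$}
\STATE $\alpha_j=2/(j+1)$ and $\bar x=(1-\alpha_j)\hat x_{j-1}+\alpha_jz_{j-1}$
\STATE run $T$ steps of Algorithm \ref{alg1} with \eqref{M2} from $(\bar x,\hat y_{j-1})$, using $f+\frac{\mu_y}2\|\cdot-\bar x\|^2$ for $f$
\STATE $\hat u_j=(\hat x_j,\hat y_j)=\frac1T\sum_{k<T}r_k$ and $x^+=(\mu_y\hat x_j+2\nu x_T)/(\mu_y+2\nu)$
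\STATE let $z_j$ be the projection of $(x^+-(1-\alpha_j)\hat x_{j-1})/\alpha_j$ onto $X$
\ENDFOR
\RETURN $\hat u_J$
\end{algorithmic}
\end{algorithm}

\section{Convergence}
\subsection{Sublinear convergence}
\begin{theorem}\label{th:sub}
Suppose that Assumption \ref{as:smooth} holds, $\phi$ is convex-concave, and $\dom f\times\dom g\subset\U_R$. Run Algorithm \ref{alg1} from $u_c$ with \eqref{M2}, $K=\bar K$, $\rho=R/\sqrt T$ and $\Lambda$ as in \eqref{Lam}. Then $(\hat x,\hat y)=\frac1T\sum_{k<T}r_k$ satisfies
\[
\max_y\Phi(\hat x,y)-\min_x\Phi(x,\hat y)\le\frac{9\ell R^2}{4T}\Big(8+\frac12\log(dT)\Big).
\]
\end{theorem}

\subsection{Linear convergence}
For the triangular preconditioner we take $f=0$. A smooth $f$ can be included in $\phi$, and $g$ is arbitrary.

\begin{theorem}\label{th:lin}
Suppose that Assumptions \ref{as:smooth} and \ref{as:sc} hold and $f=0$. Let $u_c=u_0$ and $R=7D$, where $D\ge\|u_0-u^*\|+\|\nabla_x\phi(u_0)\|/\ell$. Let $K$ be $(\Lambda,\rho)$-admissible with $\Lambda\ge4\ell$ and $14\Lambda\rho^2\le\mu D^2$. Then Algorithm \ref{alg1} with \eqref{M1} satisfies
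\[
\|u_k-u^*\|^2\le9\Big(1-\frac\mu{27\Lambda}\Big)^kD^2+\frac{14\Lambda\rho^2}\mu .
\]
\end{theorem}

\begin{remark}
For $\varepsilon\le1/2$, take $K=\bar K$, $\rho=\varepsilon^2D/(10d\kappa)$ and $\Lambda$ as in \eqref{Lam}. The last term is then at most $\varepsilon^2D^2$. The error is below $2\varepsilon D$ after $O(\kappa\log(d\kappa/\varepsilon)\log(1/\varepsilon))$ iterations, even if $L_{xy}=\infty$.
\end{remark}

\subsection{The optimal number of rounds}
Theorem \ref{th:sharp} limits only a fixed matrix. A method could still update its matrix, or use a nonlinear model of the coupling. To cover these options we use the parallel oracle model of \cite{Nem,DG}.

A method of \emph{width} $W$ works in rounds. In each round it chooses up to $W$ points of $\R^d$ and receives $\nabla\phi$ at these points. It may be randomized. It knows $f$, $g$ and the constants of Section 2, and all other computation is free. It \emph{reaches accuracy} $\varepsilon$ if, on every instance with these constants and given $u_0$ and $D\ge\|u_0-u^*\|_*$, it returns $\hat u$ with $\|\hat u-u^*\|_*\le\varepsilon D$ with probability at least $2/3$.

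\begin{theorem}\label{th:up}
Suppose that Assumptions \ref{as:smooth} and \ref{as:sc} hold and $\varepsilon\le1/2$. Repeating Algorithm \ref{alg2} gives a method of width $6n^2\lceil\log_2(1/\varepsilon)\rceil$ that reaches accuracy $\varepsilon$ in
\[
O\Big(\frac{\min\{\ell+L_{xy},\ \ell\log(d\kappa)\}}{\sqrt{\mu_x\mu_y}}\,\log\frac1\varepsilon\Big)
\]
rounds. All but at most $\lceil\log_2(1/\varepsilon)\rceil$ of the rounds consist of one query.
\end{theorem}

\begin{theorem}\label{th:low}
There are absolute constants $c_0,d_0>0$ with the following property. Let $\mu_x,\mu_y\le\ell/2$, $L_{xy}\in[\ell,\infty]$, $\varepsilon\le1/18$, $n=m$ and $d\ge d_0+(\kappa/\varepsilon)^{40}$. Under Assumptions \ref{as:smooth} and \ref{as:sc} with $f=g=0$, every method of width at most $\exp(d^{1/3})$ that reaches accuracy $\varepsilon$ needs at least
\[
c_0\,\frac{\min\{L_{xy},\ \ell\log d\}}{\sqrt{\mu_x\mu_y}}\,\log\frac1\varepsilon
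\]
rounds. This remains true if $\phi\in C^\infty$ and each query returns its value and all its derivatives.
\end{theorem}

In the setting of Theorem \ref{th:low}, the two bounds agree up to an absolute constant for every width between $d^3$ and $\exp(d^{1/3})$. For example, if both block condition numbers equal $2$ and the coupling is unrestricted, the complexity is $\Theta(\log d\,\log(1/\varepsilon))$.

\section{Connections to existing algorithms}
If $\phi(x,y)=\langle Kx,y\rangle$, then $\bar K=K$ and $E_K=0$. With \eqref{M1} the correction gives $u_{k+1}=r_k$, and \eqref{explicit} becomes the method of \cite{CP} with a dual metric of the kind used in \cite{LXY}.

With \eqref{M2} and $K=0$, Algorithm \ref{alg1} is Tseng's method \cite{Tseng}. For general $K$ it is Tseng's method for the splitting $P=(A+S_K)+E_K$. Methods that exploit similarity \cite{BSRG} use such a splitting under the assumption that a close surrogate of the objective is available. Theorem \ref{th:rigid} shows that a bilinear surrogate always exists.

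\begin{remark}
If $\phi$ is exactly separable plus bilinear, one round of $n+1$ queries reveals the matrix. After that, $O(\sqrt\kappa\log(1/\varepsilon))$ gradients of the separable parts suffice \cite{BKKBG}. For $\mu_x=\mu_y$ and unrestricted $L_{xy}$, nonlinearity of the coupling therefore raises the factor in front of $\log(1/\varepsilon)$ from at most $\sqrt\kappa$ to $\kappa\log d$, in order of magnitude.
\end{remark}

\section{Conclusions}
One matrix absorbs a nonlinear coupling up to a remainder of size $\sqrt{L_{xx}L_{yy}}\log(\sqrt dR/\rho)$, and this leading term is exact. The matrix supplies the block $Q$ of a nonlinear primal-dual preconditioner and removes $L_{xy}$ from the rates. In high dimension, the factor $\log d$ that remains cannot be avoided by any method with polynomially many queries per round.

Our bounds count iterations and rounds. They do not count the work of solving systems or subproblems involving $K$, so they are consistent with the sequential lower bound of \cite{ZHZ}. We have not determined the smallest width for which Theorem \ref{th:up} holds.

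\section*{Appendices}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
Below, $C$ denotes an absolute constant that may change from line to line.

\medskip\noindent\textbf{Proof of Theorem \ref{th:rigid}.}
Fix unit vectors $a\in\R^n$ and $b\in\R^m$. For $w=(x,y)\in\U_R$ and $0\le s,t\le R$, put
\[
\psi_w(s,t)=\frac14\sum_{i,j=\pm1}ij\,\phi(x+isa,\,y+jtb),\qquad
\Delta(w,s)=\frac{\psi_w(s,s)}{s^2}\quad(s>0).
\]
All points used in this proof lie in $\U_{2R}$.

\emph{Step 1: changing the scale and the base point.} We have $\psi_w(0,t)=0$ and
\[
\partial_s\psi_w(s,t)=\frac14\sum_{i,j=\pm1}j\,\partial_a\phi(x+isa,\,y+jtb).
\]
This derivative is $\ell$-Lipschitz in $s$ and in $x$. Hence
\begin{equation}\label{taylor}
|\psi_w(s,t)-s\,\partial_s\psi_w(s,t)|\le\frac{\ell s^2}2,\qquad
|\psi_w(s,t)-s\,\partial_s\psi_w(0,t)|\le\frac{\ell s^2}2,
\end{equation}
and $\psi_w(s,t)$ is $\ell s$-Lipschitz in $x$. The same statements hold with the two variables exchanged. The first bound in \eqref{taylor} gives
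\[
\Big|\frac{d}{ds}\Delta(w,s)\Big|
=\frac{|s\,\partial_s\psi_w+s\,\partial_t\psi_w-2\psi_w|}{s^3}\le\frac\ell s,
\]
where $\psi_w$ and its partial derivatives are evaluated at $(s,s)$. The Lipschitz bounds in $x$ and $y$ give $|\Delta(w,R)-\Delta(u_c,R)|\le2\ell$. Therefore
\begin{equation}\label{chain}
|\Delta(w,s)-\Delta(u_c,R)|\le\ell\big(2+\log(R/s)\big).
\end{equation}

\emph{Step 2: comparison with $\bar K$.} Let $F$ be continuous on $\R^m$, let $\zeta_y$ be uniform on the ball of radius $R$, and let $\omega$ be uniform on the unit sphere. By the divergence theorem,
\[
\partial_b\,\Ex F(y+\zeta_y)=\frac mR\,\Ex\big[F(y+R\omega)\langle\omega,b\rangle\big].
\]
This shows that $\bar\phi$ has continuous mixed derivatives. Since $\Ex|\langle\omega,b\rangle|\le m^{-1/2}$, the right side is at most $\sqrt d/R$ times the maximum of $|F|$ on the sphere. Apply this to $F=\partial_a\phi(x+\alpha a,\cdot)-\partial_a\phi(x,\cdot)$, which is bounded by $\ell|\alpha|$, and average over $x$. Then do the same with the variables exchanged. For $|\alpha|,|\beta|\le R$ we obtain
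\begin{equation}\label{bias}
|\partial_a\partial_b\bar\phi(x_c+\alpha a,y_c+\beta b)-\langle\bar Ka,b\rangle|
\le\frac{\ell\sqrt d}R(|\alpha|+|\beta|).
\end{equation}
Let $s_0=R/\sqrt d$. The mean of $\partial_a\partial_b\bar\phi(x_c+\alpha a,y_c+\beta b)$ over $|\alpha|,|\beta|\le s_0$ equals $\Ex\,\Delta(u_c+\zeta,s_0)$. By \eqref{bias}, this number is within $\ell$ of $\langle\bar Ka,b\rangle$. By \eqref{chain}, it is within $\ell(2+\log\sqrt d)$ of $\Delta(u_c,R)$. Using \eqref{chain} once more,
\[
|\Delta(w,s)-\langle\bar Ka,b\rangle|\le\ell\big(5+\log(\sqrt dR/s)\big).
\]
The second bound in \eqref{taylor} says that $\Delta(w,s)$ is within $\ell/2$ of $[\partial_a\phi(x,y+sb)-\partial_a\phi(x,y-sb)]/(2s)$. Taking the supremum over $a$, and then exchanging the variables, we get
\begin{equation}\label{key}
\left.\begin{aligned}
&\Big\|\frac{\nabla_x\phi(x,y+sb)-\nabla_x\phi(x,y-sb)}{2s}-\bar K^Tb\Big\|\\
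&\Big\|\frac{\nabla_y\phi(x+sa,y)-\nabla_y\phi(x-sa,y)}{2s}-\bar Ka\Big\|
\end{aligned}\right\}
\le\ell\Big(\frac{11}2+\log\frac{\sqrt dR}s\Big)
\end{equation}
for all $(x,y)\in\U_R$ and $0<s\le R$.

\emph{Step 3: arbitrary pairs.} Let $u=(x,y)$ and $v=(x',y')$. Put $t_x=\|x-x'\|$, $t_y=\|y-y'\|$, $t=\|u-v\|$ and $\gamma=\frac{11}2+\log(2\sqrt dR/t)>0$. Pass from $u$ to $v$ through $(x',y)$, and apply \eqref{key} at $(x',(y+y')/2)$ with $s=t_y/2$. The first block of $E_{\bar K}u-E_{\bar K}v$ has norm at most
\[
\ell t_x+\ell t_y\big(\gamma+\log(t/t_y)\big)\le\ell(t_x+\gamma t_y+t/e).
\]
The last bound also holds when $t_y=0$. Likewise, the second block has norm at most $\ell(t_y+\gamma t_x+t/e)$. The full norm is thus at most $\ell t(1+\gamma+\sqrt2/e)$. Since $\frac{13}2+\log2+\sqrt2/e<8$, this proves \eqref{rigid}. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{th:sharp}.}
By scaling, let $R=\ell=1$ and $u_c=0$. It suffices to prove the bound with $1-C\eta$ in place of $1-\eta$. We apply a planar logarithmic function to each coordinate, an idea that goes back to \cite{KP}. To obtain the exact constant, we do so in two bases with opposite signs.

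\emph{Step 1: a planar function.} For $z=(s,t)\ne0$, let
\[
\psi_0(z)=st\log\max\{|s|,|t|\}+\tfrac12\operatorname{sgn}(st)\min\{|s|,|t|\}^2.
\]
This function is symmetric, and odd in each variable. For $|s|\le t$ it equals $st\log t+s|s|/2$, with gradient $(t\log t+|s|,\ s\log t+s)$. Hence its gradient is continuous across the diagonals and locally Lipschitz away from $0$. Moreover, $|\partial_s^2\psi_0|\le1$ and $|\partial_t^2\psi_0|\le1$ almost everywhere. Write $\psi_0=st\log\|z\|+h(z)$, where $h$ is homogeneous of degree two.

Given $0<r\le1/4$, choose a smooth $\sigma:\R\to\R$ such that $\sigma=0$ on $(-\infty,\log r]$, $\sigma$ is a constant $J_r$ on $[\log\frac14,\infty)$, and
\[
0\le\sigma'\le1,\qquad|\sigma''|,|\sigma'''|\le\eta,\qquad J_r\ge\log(1/r)-C/\eta .
\]
We take $\sigma=0$ if the last lower bound is not positive. Put
\[
\psi_r(z)=st\,\sigma(\log\|z\|)+h(z)\,\sigma'(\log\|z\|).
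\]
Then $\psi_r=0$ for $\|z\|\le r$, and $\psi_r=J_rst$ for $\|z\|\ge1/4$. By the product rule, $\partial_s^2\psi_r$ equals $\sigma'(\log\|z\|)\,\partial_s^2\psi_0$ plus bounded multiples of $\sigma''$ and $\sigma'''$. The same holds for $\partial_t^2\psi_r$. So both are at most $1+C\eta$ in absolute value.

Let $\delta=n^{-1/2}\log n$, which is below $1/4$ for large $n$. With $z'=(s',t')=z-(\frac12,\frac12)$, define
\[
\chi(z)=\psi_\delta(z)+J_\rho s't'-\psi_\rho(z').
\]
The discs $\|z\|\le1/4$ and $\|z'\|\le1/4$ are disjoint. Therefore $|\partial_s^2\chi|,|\partial_t^2\chi|\le1+C\eta$. Also $\chi=0$ for $\|z\|\le\delta$, and $\chi=J_\delta st+J_\rho s't'$ for $\|z'\|\le\rho$.

\emph{Step 2: a second basis.} Let $k=\lfloor8/\delta^2\rfloor$. For large $n$ there is an orthogonal matrix $O$ whose entries are at most $\delta$ in absolute value and whose $k\times k$ submatrices have norm at most $\eta$. Indeed, for Haar distributed $O$ and fixed unit vectors $a,b$, concentration on the sphere gives $\Pr(|\langle Oa,b\rangle|>t)\le2e^{-nt^2/2}$. The unit sphere of $\R^k$ has a $\frac14$-net of size at most $9^k$, and the norm of a matrix is at most twice the maximum of its bilinear form on the net. So one of the two requirements fails with probability at most
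\[
2n^2e^{-(\log n)^2/2}+2(9n)^{2k}e^{-n\eta^2/8}.
\]
This tends to zero, because $k\le8n/(\log n)^2$.

\emph{Step 3: the coupling.} Define
\[
\phi(x,y)=\sum_{i=1}^n\chi(x_i,y_i)-\sum_{i=1}^n\chi\big((Ox)_i,(Oy)_i\big).
\]
Its gradient is locally Lipschitz, and its block constants on $\R^d$ are at most $2(1+C\eta)$. On $\U_2$ we have $\|u\|^2\le8$, so at most $k$ arguments in each sum have norm above $\delta$. Let $I$ and $I'$ be the corresponding index sets. Almost everywhere on $\U_2$,
\[
|\langle\nabla^2_{xx}\phi\,\xi,\xi\rangle|\le(1+C\eta)\big(\|\xi_I\|^2+\|(O\xi)_{I'}\|^2\big)\le(1+C\eta)(1+\eta)\|\xi\|^2.
\]
The last step uses $\|\Pi+\Pi'\|\le1+\|\Pi\Pi'\|$ for orthogonal projections $\Pi,\Pi'$. The same bound holds for $\nabla^2_{yy}\phi$.

For a unit vector $a$, let $u^\pm=(\frac{1\pm\rho}2a,\frac12a)\in\U_1$, so that $\|u^+-u^-\|=\rho$. If $a=e_i$, all arguments in the second sum have norm below $\delta$, and hence
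\[
\langle\nabla_y\phi(u^+)-\nabla_y\phi(u^-),a\rangle=(J_\delta+J_\rho)\rho .
\]
If $a=O^Te_i$, the same quantity equals $-(J_\delta+J_\rho)\rho$. Now let $K$ be any matrix. If $\operatorname{tr}K\le0$, then $\langle Ka,a\rangle\le0$ for some $a=e_i$. Otherwise $\langle Ka,a\rangle>0$ for some $a=O^Te_i$. In either case,
\[
\|E_Ku^+-E_Ku^-\|\ge(J_\delta+J_\rho)\rho\ge\rho\big(\log(\sqrt n/\rho)-\log\log n-C/\eta\big).
\]
Divide $\phi$ by $(1+C\eta)(1+\eta)$ and take $n$ large. \qed

\medskip\noindent\textbf{Proof of Lemma \ref{lem:sample}.}
By \eqref{key}, every column of $Z(w)-\bar K$ has norm at most $\gamma=\ell(\frac{11}2+\frac32\log d)$. Independence gives, in the Frobenius norm,
\[
\Ex\|\hat K-\Ex\hat K\|_F^2\le\frac{n\gamma^2}{\lceil n/p\rceil}\le p\gamma^2.
\]
So $\|\hat K-\Ex\hat K\|\le\gamma$ with probability at least $1-p$. For a unit vector $b$, the number $\langle\Ex\hat Ke_i,b\rangle$ is the mean of $\partial_{e_i}\partial_b\bar\phi(x_c+\alpha e_i,y_c)$ over $|\alpha|\le R/d$. By \eqref{bias}, every column of $\Ex\hat K-\bar K$ has norm at most $\ell/\sqrt d$, so $\|\Ex\hat K-\bar K\|\le\ell$. Since $\|S_{\hat K}-S_{\bar K}\|=\|\hat K-\bar K\|$, it suffices to add $\gamma+\ell$ to \eqref{Lam}. \qed

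\medskip\noindent\textbf{Proof of Lemma \ref{lem:step}.}
Let $u^+=u_k-\tau G^{-1}v_k$. Expanding the squares gives
\[
2\tau\langle v_k,r_k-w\rangle=\|u_k-w\|_G^2-\|u^+-w\|_G^2-\|u_k-r_k\|_G^2+\|u^+-r_k\|_G^2.
\]
By \eqref{MG}, $u^+-r_k=\tau G^{-1}(E_Ku_k-E_Kr_k)$. Since $G\succeq I$ and $\tau\Lambda=\frac12$, admissibility yields
\[
\|u^+-r_k\|_G^2\le\tfrac14\big(\|u_k-r_k\|_G^2+\rho^2\big).
\]
With \eqref{M2} we have $G=I$, and projecting $u^+$ onto $\U_R$ does not increase its distance to $w$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{th:sub}.}
All $u_k$ and $r_k=(\tilde x_k,\tilde y_k)$ lie in $\U_R$. Let $w=(x,y)\in\dom f\times\dom g$. Since $v_k\in Pr_k$, convexity and concavity give
\[
\langle v_k,r_k-w\rangle\ge\Phi(\tilde x_k,y)-\Phi(x,\tilde y_k).
\]
Average Lemma \ref{lem:step} over $k<T$ and use Jensen's inequality. This gives $\Phi(\hat x,y)-\Phi(x,\hat y)\le\Lambda(2R^2/T+\rho^2/4)$, which is the stated bound. \qed

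\medskip\noindent\textbf{Proof of Theorem \ref{th:lin}.}
Note that $\rho\le D$, $\mu/\Lambda\le1/4$ and $u^*\in\U_R$. Since $\nabla_x\phi(u^*)=0$, the vector $K^T(y-y^*)$ equals $\nabla_x\phi(u)$ minus the first block of $E_Ku-E_Ku^*$. For $u\in\U_R$, admissibility therefore gives
\begin{equation}\label{eb}
\|u-u^*\|_G\le2\|u-u^*\|+\tau\|K^T(y-y^*)\|\le\tfrac52\|u-u^*\|+\tau\|\nabla_x\phi(u)\|+\tfrac12\rho .
\end{equation}
Put $a_k=\|u_k-u^*\|_G$. By \eqref{eb}, $a_0\le3D$. We show by induction that $a_k^2$ satisfies the stated bound, which suffices because $G\succeq I$.

Assume the bound at step $k$. Then $a_k\le\sqrt{10}D$, so $u_k\in\U_R$. Monotonicity of $S_K+A$ gives
\[
\langle G(u_k-r_k)-\tau(E_Ku_k-E_Ku^*),\,r_k-u^*\rangle\ge0 .
\]
It follows that $\|r_k-u^*\|_G\le a_k+\frac12\max\{a_k,\rho\}\le5D$. So $r_k\in\U_R$, and Lemma \ref{lem:step} applies with $w=u^*$. As $P$ is $\mu$-strongly monotone,
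\[
a_{k+1}^2\le a_k^2-\frac\mu\Lambda\big(\|r_k-u^*\|^2+\|u_k-r_k\|^2\big)+\frac{\rho^2}4 .
\]
By \eqref{explicit} with $f=0$, we have $\tau\|\nabla_x\phi(u_k)\|\le2\|u_k-r_k\|$. Thus \eqref{eb} and the Cauchy--Schwarz inequality give
\[
a_k^2\le\big(\tfrac52\|r_k-u^*\|+\tfrac92\|u_k-r_k\|+\tfrac12\rho\big)^2
\le27\big(\|r_k-u^*\|^2+\|u_k-r_k\|^2+\rho^2\big).
\]
Hence $a_{k+1}^2\le(1-\frac\mu{27\Lambda})a_k^2+\frac12\rho^2$, which gives the bound at step $k+1$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{th:up}.}
We show that an epoch with admissible $K$ returns a point with $\|\hat u_J-u^*\|_*\le D/2$. Since $\|u_c-u^*\|\le R$, the added indicator functions do not change the saddle point. Below, $\Phi$ includes them. Put $\beta=\mu_y+2\nu$. Then $\nu\le\mu_y/24$ and $\beta\le\frac{13}{12}\mu_y$.

\emph{Step 1: an inner run.} Fix $j$, and let $w=(x,y)\in\dom f\times\dom g$. Convexity in $x$ and strong concavity in $y$ give
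\[
\langle v_k,r_k-w\rangle\ge\Phi(\tilde x_k,y)-\Phi(x,\tilde y_k)
+\frac{\mu_y}2\big(\|y-\tilde y_k\|^2+\|x-\tilde x_k\|^2-\|x-\bar x\|^2\big).
\]
Average Lemma \ref{lem:step} over $k<T$. Apply Jensen's inequality, and then
$\frac{\mu_y}2\|x-\hat x_j\|^2+\nu\|x-x_T\|^2\ge\frac\beta2\|x-x^+\|^2$. We obtain
\begin{equation}\label{inner}
\begin{aligned}
\Phi(\hat x_j,y)-\Phi(x,\hat y_j)&+\frac{\mu_y}2\|y-\hat y_j\|^2+\frac\beta2\|x-x^+\|^2\\
&\le\frac\beta2\|x-\bar x\|^2+\nu\|y-\hat y_{j-1}\|^2+\frac{\Lambda\rho^2}4 .
\end{aligned}
\end{equation}

\emph{Step 2: the outer loop.} For $j\ge1$, let $b_j$ maximize $\Phi(\hat x_j,\cdot)$, and put $F_j=\Phi(\hat x_j,b_j)-\Phi(u^*)\ge0$. Set $b_0=y^*$, $F_0=0$ and $Y_j=\|b_j-\hat y_j\|^2$. In \eqref{inner} take
\[
x=(1-\alpha_j)\hat x_{j-1}+\alpha_jx^*,\qquad y=b_j .
\]
Then $\|x-\bar x\|=\alpha_j\|x^*-z_{j-1}\|$ and $\|x-x^+\|\ge\alpha_j\|x^*-z_j\|$. We have $\alpha_1=1$, and $1-\alpha_j\ge1/3$ for $j\ge2$. In both cases, convexity and strong concavity give
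\[
\Phi(x,\hat y_j)-\Phi(u^*)\le(1-\alpha_j)F_{j-1}-\frac{\mu_y}6\|\hat y_j-b_{j-1}\|^2.
\]
By the triangle inequality,
\[
\nu\|b_j-\hat y_{j-1}\|^2\le\frac{\mu_y}8\big(Y_j+\|\hat y_j-b_{j-1}\|^2+Y_{j-1}\big).
\]
With $\mathcal E_j=F_j+\frac38\mu_yY_j$, inequality \eqref{inner} therefore yields
\[
\mathcal E_j+\frac{\beta\alpha_j^2}2\|x^*-z_j\|^2
\le(1-\alpha_j)F_{j-1}+\frac{\mu_y}8Y_{j-1}+\frac{\beta\alpha_j^2}2\|x^*-z_{j-1}\|^2+\frac{\Lambda\rho^2}4 .
\]
For $j\ge2$, the first two terms on the right sum to at most $(1-\alpha_j)\mathcal E_{j-1}$. For $j=1$ they sum to $\frac{\mu_y}8\|y_c-y^*\|^2$. Divide by $\alpha_j^2$, use $(1-\alpha_j)/\alpha_j^2\le1/\alpha_{j-1}^2$, and sum over $j$. This gives
\[
\mathcal E_J\le\frac{3\mu_yR^2}{J^2}+\frac{J\Lambda\rho^2}4 .
\]

\emph{Step 3: restarting.} Adding and subtracting $\Phi(\hat x_J,y^*)$ shows that
\[
F_J\ge\frac{\mu_x}2\|\hat x_J-x^*\|^2+\frac{\mu_y}2\|b_J-y^*\|^2 .
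\]
Hence
\[
\|\hat u_J-u^*\|_*^2\le6\mathcal E_J\le\frac{D^2}8+\frac32J\Lambda\rho^2\le\frac{D^2}4 .
\]
The last step uses $J\le13\sqrt\kappa$, $\Lambda\le\mu_x\kappa(15+\log(100d^3\kappa))$ and the value of $\rho$.

An epoch takes at most $1+2JT=O(\Lambda/\sqrt{\mu_x\mu_y})$ rounds, and only the sampling round has more than one query. Run $s=\lceil\log_2(1/\varepsilon)\rceil$ epochs with $p=1/(3s)$. After each one, move the center to the output and halve $D$. By Lemma \ref{lem:sample}, all the matrices are admissible with probability at least $2/3$. Each sampling round uses $6n^2s$ queries. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{th:low}.}
By scaling and translation, let $\ell=1$ and $u_0=0$. We are also free to choose $D$. Note that $\mu_x,\mu_y\in[1/\kappa,1/2]$ and $\kappa/\varepsilon\le d^{1/40}$. Throughout, $d_0$ is taken large enough.

We start from a quadratic chain of the type in \cite{ZHZ}, and hide its links along random directions as in \cite{Nem,DG,CDHS}. The new point is that a link of strength $J$ can be switched on across $J$ dyadic scales, while its pure second derivatives stay bounded. Put
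\[
J=\big\lfloor\min\{L_{xy},\tfrac18\log_2d\}\big\rfloor\ge1,\qquad
\lambda=J/64,\qquad\delta=d^{-1/4},\qquad N=\lceil d^{1/8}\rceil .
\]

\emph{Step 1: one link.} Let $c$ be smooth and odd, with $c'=1$ on $[0,1]$, $c'=0$ on $[2,\infty)$, and $-2\le c''\le0$ on $[1,2]$. Then $|c|\le2$. The function $H(s)=2(|s|-|c(s)|)$ is smooth and vanishes on $[-1,1]$. It satisfies $|H'|\le2$ and $H''=2|c''|$. With $\delta_j=2^j\delta$, define
\[
\omega(s,t)=H(s)-H(t)-c(s)c(t),\qquad
\Omega(z)=\sum_{j=0}^{J-1}\delta_j^2\,\omega(z/\delta_j),\qquad
\psi(s,t)=Jst+\Omega(s,t).
\]
We have $\omega_{ss}=2|c''(s)|-c''(s)c(t)\in[0,8]$, and this vanishes unless $1<|s|<2$. So at each point at most one scale contributes to $\Omega_{ss}$. The same is true of $\Omega_{tt}$. Therefore
\begin{equation}\label{link}
\psi=0\text{ on }[-\delta,\delta]^2,\qquad
0\le\psi_{ss}\le8,\qquad-8\le\psi_{tt}\le0,\qquad0\le\psi_{st}\le J .
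\end{equation}
The vectors $\nabla\omega(z)$ and $\nabla^2\omega(z)z$ are bounded on $\R^2$, and $\sum_j\delta_j\le d^{-1/8}$. Hence
\begin{equation}\label{small}
\|\nabla\Omega(z)\|+\|\nabla^2\Omega(z)z\|\le Cd^{-1/8}.
\end{equation}

\emph{Step 2: the instance.} Let $p_1,\dots,p_{2N}$ be unit vectors with fixed disjoint supports of size $b=\lfloor n/N\rfloor$, whose nonzero entries are $\pm b^{-1/2}$ with independent uniform signs. Those of odd index lie in the $y$-space, and those of even index lie in the $x$-space. Write
\[
w_i=\langle p_i,u\rangle,\qquad\eta_j=w_{2j-1},\qquad\xi_j=w_{2j},\qquad h=\sqrt{1+\|u\|^2}.
\]
With $m_x=\frac54\mu_x$ and $m_y=\frac54\mu_y$, define
\[
\phi(u)=\frac{h^2}{64}\Big[\sum_{j=1}^N\psi\Big(\frac{\xi_j}h,\frac{\eta_j}h\Big)
+\sum_{j=1}^{N-1}\psi\Big(-\frac{\xi_j}h,\frac{\eta_{j+1}}h\Big)\Big]
-\lambda\eta_1+\frac{m_x}2\|x\|^2-\frac{m_y}2\|y\|^2 .
\]
Each term $\psi$ links some $w_i$ to $w_{i+1}$. The factor $h$ keeps the links hidden from queries of large norm. We have $\phi=\phi_0+h^2\Gamma(u/h)$, where
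\[
\phi_0=\lambda\sum_{j=1}^N(\xi_j-\xi_{j-1})\eta_j+\frac{m_x}2\|x\|^2-\frac{m_y}2\|y\|^2,\qquad\xi_0:=1,
\]
and $64\,\Gamma=\sum_{j\le N}\Omega(\xi_j,\eta_j)+\sum_{j<N}\Omega(-\xi_j,\eta_{j+1})$.

Every $w_i$ occurs in at most two links, and $\Gamma(0)=0$. By \eqref{small}, there is $\theta\le Cd^{-1/16}$ that bounds $|\Gamma(z)|$, $\|\nabla\Gamma(z)\|$ and $\|\nabla^2\Gamma(z)z\|$ for $\|z\|\le1$. Let $\Psi(u,h)=h^2\Gamma(z)$ with $z=u/h$. Its partial derivatives are
\begin{gather*}
\Psi_u=h\nabla\Gamma,\qquad\Psi_h=h(2\Gamma-\langle\nabla\Gamma,z\rangle),\qquad\Psi_{uu}=\nabla^2\Gamma,\\
\Psi_{uh}=\nabla\Gamma-\nabla^2\Gamma z,\qquad
\Psi_{hh}=2\Gamma-2\langle\nabla\Gamma,z\rangle+\langle\nabla^2\Gamma z,z\rangle .
\end{gather*}
Since $\|\nabla h\|\le1$ and $\|\nabla^2h\|\le1/h$, the chain rule gives
\begin{equation}\label{persp}
\|\nabla\phi(u)-\nabla\phi_0(u)\|\le4\theta h,\qquad
\|\nabla^2\phi(u)-\nabla^2(\phi_0+\Gamma)(z)\|\le12\theta\le\frac1{4\kappa}.
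\end{equation}
By \eqref{link} and \eqref{persp}, the eigenvalues of $\nabla^2_{xx}\phi$ lie in $[\mu_x,\frac32\mu_x+\frac14]\subset[\mu_x,1]$. Similarly, those of $-\nabla^2_{yy}\phi$ lie in $[\mu_y,1]$. In the coordinates $\xi,\eta$, the mixed Hessian of $\phi_0+\Gamma$ is bidiagonal with entries in $[-\lambda,\lambda]$. So $\|\nabla^2_{xy}\phi\|\le2\lambda+\frac18\le L_{xy}$. Thus $\phi$ is in the required class for every choice of signs.

\emph{Step 3: the solution.} Define $q\in(0,1)$ by
\[
q^{-1/2}-q^{1/2}=\sigma,\qquad\sigma:=\frac{\sqrt{m_xm_y}}\lambda=\frac{80\sqrt{\mu_x\mu_y}}J\in\Big[\frac1{\kappa\log d},\,40\Big].
\]
Then $\log(1/q)\le\sigma$, $q\ge1/C$ and $1-q=\sigma\sqrt q\ge1/(C\kappa\log d)$. Let $u^\circ=\sum_iw_i^\circ p_i$ have the coordinates
\[
\xi_j^\circ=q^j,\qquad\eta_j^\circ=-\sqrt{\mu_x/\mu_y}\;q^{j-1/2}.
\]
The $i$-th term contributes $\mu_xq^i$ to $D_0^2:=\|u^\circ\|_*^2$. In particular, $D_0$ does not depend on the signs, $D_0^2\ge1/(C\kappa)$, and $\|u^\circ\|^2\le C\kappa^2\log d$.

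The stationarity equations of $\phi_0$ are
\[
\lambda(\xi_j-\xi_{j-1})=m_y\eta_j,\qquad\lambda(\eta_{j+1}-\eta_j)=m_x\xi_j\qquad(1\le j\le N),
\]
with $\eta_{N+1}=0$. The point $u^\circ$ satisfies all of them except the last. There the defect is at most $\lambda\sqrt\kappa\,q^N\le d^{-1}$. By \eqref{persp} and strong monotonicity,
\begin{equation}\label{close}
\|u^\circ-u^*\|_*\le\sqrt\kappa\,\|\nabla\phi(u^\circ)\|\le C\kappa^2d^{-1/16}\sqrt{\log d}\;D_0\le\varepsilon D_0 .
\end{equation}
So $D=2D_0$ is a valid input.

\emph{Step 4: one direction per round.} Consider a method with $T<\sigma^{-1}\log(1/\varepsilon)$ rounds, and fix its random seed. Then $T\le\kappa(\log d)^2\le N$. Let $\phi^{(k)}$ be $\phi$ with the links $(w_i,w_{i+1})$, $i\ge k$, deleted. It depends only on $p_1,\dots,p_k$. Simulate the method, answering round $k$ with $\phi^{(k)}$.

In this simulation, the queries of round $k$ are independent of $p_k,\dots,p_{2N}$. For each such query and each $i\ge k$, Hoeffding's inequality gives
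\[
\Pr(|w_i|\ge\delta h)\le2e^{-b\delta^2/2}\le2e^{-d^{3/8}/8}.
\]
There are at most $2N^2\exp(d^{1/3})$ such events, so with probability at least $9/10$ none occurs. In that case \eqref{link} shows that $\phi=\phi^{(k)}$ near each query of round $k$. The true run then coincides with the simulation, whichever derivatives the oracle returns.

The simulated output $\hat u$ is independent of the tail $t=\sum_{i>T}w_i^\circ p_i$, whose law is symmetric. So $\langle\hat u,t\rangle_*\le0$ with probability at least $1/2$. Since $\langle u^\circ,t\rangle_*=\|t\|_*^2$, this event implies
\[
\|\hat u-u^\circ\|_*^2\ge\|t\|_*^2\ge\mu_xq^T\sum_{i=1}^Nq^i\ge\frac12q^TD_0^2>\frac\varepsilon2D_0^2\ge9\varepsilon^2D_0^2 .
\]
By \eqref{close}, it also implies $\|\hat u-u^*\|_*>2\varepsilon D_0=\varepsilon D$.

Hence the true run fails with probability at least $2/5$ over the signs. Averaging over the seed, we find one choice of signs on which the method fails with probability at least $2/5>1/3$. Reaching accuracy $\varepsilon$ therefore requires
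\[
T\ge\frac{J}{80\sqrt{\mu_x\mu_y}}\log\frac1\varepsilon .
\]
Since $J\ge\frac1{12}\min\{L_{xy},\log d\}$, the theorem follows. \qed

\end{document}
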